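\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem*{conjA}{Conjecture A}
\newtheorem*{conjB}{Conjecture B}
\newtheorem*{thmC}{Theorem C}
\newtheorem*{thmD}{Theorem D}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\DeclareMathOperator{\Cov}{\mathbf{Cov}}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\avgCovCond}[1]{\mathrm{avgCov}_{\mid #1}}

\title{Conditioning and covariance on trees: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

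\begin{document}
\maketitle

\begin{abstract}
Let $\bX_1,\dots,\bX_t$, $t\ge 2$, be the $\{\pm1\}$-valued random variables at the leaves of an information flow tree. Pick two of them at random and condition on the rest. Allen and O'Donnell proved that if the tree is a caterpillar, then the expected absolute covariance of the pair is $O(1/t)$. We give a self-contained proof, about a page long, of the bound $4/(t-1)$ for every information flow tree. This bound also follows from a recent inequality of Smirnov, obtained through quantum probability; our contribution is the simpler proof. It rests on the Markov property and on the fact that conditioning reduces variance on average.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider random variables $\bX=(\bX_1,\dots,\bX_n)$ with values in $\{\pm1\}$, and write $\bX_J=(\bX_j)_{j\in J}$ for $J\subseteq[n]$. The pairwise dependence left after revealing $k\le n-2$ randomly chosen coordinates is measured by
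\[
  \avgCovCond{k}(\bX)=\avg_{\substack{J\subseteq[n]\\ |J|=k}}\ \
  \avg_{\substack{u,v\in[n]\setminus J\\ u\ne v}}
  \E\bigl|\Cov[\bX_u,\bX_v\mid\bX_J]\bigr|.
\]
Here the covariance is computed under the conditional distribution, and the expectation is over the outcome of $\bX_J$. The basic result about this quantity is the following.

\begin{theorem}[\cite{BRS,GS,RT}]\label{thm:rounding}
There is a universal constant $C$ such that, whenever $0<\eps\le1$ and $n\ge C/\eps^2+2$, some integer $0\le k\le C/\eps^2$ satisfies $\avgCovCond{k}(\bX)\le\eps$.
\end{theorem}

Allen and O'Donnell~\cite{AO}, together with Zhou, proposed a quadratic improvement. We keep their names for Conjectures A and B and Theorem~C.

\begin{conjA}
In Theorem~\ref{thm:rounding}, one may replace $C/\eps^2$ by $C/\eps$.
\end{conjA}

Jain, Koehler, and Risteski~\cite{JKR} showed that this fails for general distributions. We are concerned with a family of distributions for which it is true.

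\subsection{Information flow trees}

\begin{definition}
An \emph{information flow tree} $\calT=(V,E,\rho)$ consists of a finite tree $(V,E)$ with $|V|>1$ and a \emph{correlation} $\rho(e)\in[-1,1]$ for each edge $e$. To generate its random variables, draw independent signs $(\bR_e)_{e\in E}$ with $\E[\bR_e]=\rho(e)$. The equations $\bX_u\bX_v=\bR_{(u,v)}$, $(u,v)\in E$, have two solutions in $\{\pm1\}^V$, and $(\bX_v)_{v\in V}$ is chosen between them by a fair coin. In particular, any single $\bX_v$ is uniform and independent of $(\bR_e)_{e\in E}$.
\end{definition}

\begin{conjB}[\cite{AO}]
If $\bX_1,\dots,\bX_t$, $t\ge2$, are the leaf random variables of an information flow tree, then $\avgCovCond{t-2}(\bX_1,\dots,\bX_t)\le O(1/t)$, with a universal implied constant.
\end{conjB}

The main theorem of~\cite{AO} treats \emph{caterpillars}, the trees in which all vertices lie within distance~$1$ of a single path, called the spine.

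\begin{thmC}[\cite{AO}]
The bound in Conjecture~B is true for every information flow tree whose graph is a caterpillar.
\end{thmC}

We give a simpler proof of Theorem~C. The argument makes no use of the spine, so it proves Conjecture~B as well.

\begin{thmD}
Let $\calT$ be an information flow tree, and let $\bX_1,\dots,\bX_t$ be the random variables at $t\ge2$ distinct leaves (for instance, at all of the leaves). Then
\[
  \avg_{\substack{u,v\in[t]\\ u\ne v}}
  \E\bigl|\Cov[\bX_u,\bX_v\mid\bX_{[t]\setminus\{u,v\}}]\bigr|\le\frac{4}{t-1}.
\]
\end{thmD}

\begin{remark}
As in~\cite{AO}, Conjecture~A follows for the leaves $\bX$ of an information flow tree. Applying Theorem~D to each set $J\cup\{u,v\}$ of $k+2$ leaves and averaging gives $\avgCovCond{k}(\bX)\le4/(k+1)$ for all $0\le k\le n-2$.
\end{remark}

The proof has two steps. First, after a change of signs, the conditional covariance of two leaves is nonnegative, and its expectation does not increase as more leaves are revealed. So it is enough to reveal a random half of the leaves. Second, the covariances within the hidden half add up to the conditional variance of its sum. This variance is small, because the sum of the revealed half is a good guess for the sum of the hidden half.

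\subsection{Motivation and previous work}

Theorem~\ref{thm:rounding} underlies correlation rounding for the Sherali--Adams and SOS hierarchies. Conditioning on $k$ variables costs time $n^{O(k)}$ there, which is the reason for caring about the dependence of $k$ on $\eps$.

The proof of Theorem~C in~\cite{AO} first puts the caterpillar in a normal form and derives an exact formula for conditional covariance along a path. The formula yields monotonicity in the spine correlations, which allows each path to be contracted to a star. Hoeffding's inequality handles the star, and the resulting estimates are summed by Cauchy--Schwarz and a dyadic decomposition. We keep only the idea of flipping signs to make correlations nonnegative. In particular, we need no decay estimate for individual pairs of leaves.

The closest earlier work is that of Smirnov~\cite{Smi}. A law $\mu$ on the Boolean cube is called $\mathrm{MTP}_2$ if $\mu(x\wedge y)\mu(x\vee y)\ge\mu(x)\mu(y)$ for all $x,y$. Smirnov proves a weighted MaxCut inequality for laws that are $\mathrm{MTP}_2$ up to sign flips. Its unweighted case \cite[(1.1)]{Smi}, rescaled to $\{\pm1\}$, is the bound $4/(t-1)$. He notes that Conjecture~B follows, crediting the observation to ChatGPT and omitting the deduction. We therefore do not claim the statement of Theorem~D as new.

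Smirnov's proof passes to the quantum state with amplitudes $\sqrt{\mu(x)}$. It produces a random cut by simultaneously measuring commuting Pauli operators, and then compares the Pauli correlations with the conditional covariances on each two-dimensional face of the cube. To reach trees one must also check total positivity of the leaf distribution, for example by the theorem that marginals of $\mathrm{MTP}_2$ laws are $\mathrm{MTP}_2$~\cite{KR}. Our proof also relies on positivity and on a random cut, but the cut is simply uniform. There is no auxiliary state and no second notion of correlation to compare with, and the positivity is proved on the spot.

The individual ingredients are familiar. Factoring a covariance through a binary hidden vertex is standard for latent tree models~\cite[Section~2.3]{Zwi}, and Pe\~na~\cite{Pen} has an analogue of~\eqref{eqn:factor} for partial covariances in linear models. The nonnegativity in Lemma~\ref{lem:monotone} was already observed in~\cite[Section~4]{AO}, as a consequence of the exact formula. Bounding a conditional variance by the error of a naive estimator is how El Alaoui and Montanari~\cite{EM} prove Eldan's covariance bound~\cite{Eld} for Gaussian observations. Our estimator comes from the classical device of symmetrization by random signs.

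\subsection{Organization of this paper}

Section~\ref{sec:prelims} records two immediate consequences of the definition. The two steps described above are carried out in Sections~\ref{sec:monotone} and~\ref{sec:final}. None of the results cited so far is used in the proof.

\section{Information flow tree basics}\label{sec:prelims}

\begin{fact}\label{fact:signs}
It suffices to prove Theorem~D when $\rho(e)\ge0$ for every edge $e$.
\end{fact}
\begin{proof}
Negating all vertex variables on one side of an edge $e$ negates $\bR_e$ and no other edge variable. This replaces $\rho(e)$ by $-\rho(e)$ and does not affect absolute conditional covariances. Do it for each edge with $\rho(e)<0$.
\end{proof}

\begin{fact}[Markov property]\label{fact:markov}
Let $m$ be an internal vertex and $J$ a set of leaves. Given $\bX_m$ and $\bX_J$, the families of vertex variables in the different components of $\calT-m$ are mutually independent.
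\end{fact}
\begin{proof}
Given $\bX_m$, these families are functions of disjoint sets of edge variables, so they are independent. An outcome of $\bX_J$ imposes a separate condition on each family, which preserves independence.
\end{proof}

\section{Monotonicity under conditioning}\label{sec:monotone}

Revealing a third leaf affects the covariance of two leaves only through the variance at the vertex where their three branches meet. This gives positivity and monotonicity together.

\begin{lemma}\label{lem:monotone}
Suppose $\rho\ge0$. Fix distinct leaves $u,v$, and let $J$ range over the sets of leaves containing neither. Then:
\begin{enumerate}
\item[(i)] $\Cov[\bX_u,\bX_v\mid\bX_J]\ge0$ for every possible outcome of $\bX_J$;
\item[(ii)] $\E\Cov[\bX_u,\bX_v\mid\bX_J]$ does not increase when $J$ is enlarged.
\end{enumerate}
\end{lemma}
\begin{proof}
For $J=\emptyset$ the covariance is $\E[\bX_u\bX_v]=\prod_e\rho(e)\ge0$, where $e$ runs over the path from $u$ to $v$. Now assume (i) for $J$, and let $w\notin J\cup\{u,v\}$ be a leaf. By induction, it is enough to show that adding $w$ to $J$ preserves (i) and does not increase the expectation in~(ii).

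Fix a possible outcome of $\bX_J$; everything below is conditioned on it. Let $m$ be the internal vertex whose removal puts $u,v,w$ in three different components. Any function of one bit is affine, so there are constants with
\[
  \E[\bX_u\mid\bX_m]=a+b\bX_m,\qquad \E[\bX_v\mid\bX_m]=a'+b'\bX_m.
\]
(If $\bX_m$ is constant, take $b=b'=0$.) By Fact~\ref{fact:markov}, $\bX_u$ and $\bX_v$ are independent given $\bX_m$, and they remain independent, with the same means, given both $\bX_m$ and $\bX_w$. The law of total covariance therefore gives
\begin{equation}\label{eqn:factor}
  \Cov[\bX_u,\bX_v]=bb'\Var[\bX_m],\qquad
  \Cov[\bX_u,\bX_v\mid\bX_w]=bb'\Var[\bX_m\mid\bX_w].
\end{equation}
The first covariance is nonnegative by hypothesis, so $bb'\ge0$. Hence the second is nonnegative too. Its expectation is at most the first, since $\E\Var[\bX_m\mid\bX_w]\le\Var[\bX_m]$. Averaging over the outcome of $\bX_J$ completes the step.
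\end{proof}

\section{Proof of Theorem D}\label{sec:final}

By Fact~\ref{fact:signs}, assume $\rho\ge0$. For distinct $u,v\in[t]$, put
\[
  c_{uv}=\E\bigl|\Cov[\bX_u,\bX_v\mid\bX_{[t]\setminus\{u,v\}}]\bigr|.
\]
All indices below lie in $[t]$, and pairs are ordered. Fix $J\subseteq[t]$. Lemma~\ref{lem:monotone} shows that $c_{uv}\le\E\Cov[\bX_u,\bX_v\mid\bX_J]$ for distinct $u,v\notin J$. Summing, and adding the nonnegative terms with $u=v$ on the right, we get
\begin{equation}\label{eqn:halves}
  \sum_{\substack{u,v\notin J\\ u\ne v}}c_{uv}
  \ \le\ \E\Var\Bigl[\,\sum_{u\notin J}\bX_u\Bigm|\bX_J\Bigr]
  \ \le\ \E\Bigl[\Bigl(\sum_{u\notin J}\bX_u-\sum_{j\in J}\bX_j\Bigr)^2\Bigr].
\end{equation}
The second inequality holds because the conditional mean has the least mean squared error among all functions of $\bX_J$.

Now average~\eqref{eqn:halves} over all $2^t$ sets $J$. On the left, each pair appears with probability $1/4$. On the right, the $\bX_j$ receive independent uniform signs, so the cross terms vanish and the average is $\sum_{j=1}^t\E[\bX_j^2]=t$. Thus
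\[
  \frac14\sum_{u\ne v}c_{uv}\le t.
\]
There are $t(t-1)$ ordered pairs, so the average of the $c_{uv}$ is at most $4/(t-1)$. This proves Theorem~D, and with it Theorem~C. \qed

\section{Conclusions}

For even $t$, Theorem~D is optimal up to the factor $4$, already for caterpillars. Take a spine of $t/2$ vertices joined by edges of correlation $0$, and attach two leaves to each by edges of correlation $1$. Then $c_{uv}$ is $1$ for siblings and $0$ otherwise, so the average is $1/(t-1)$.

The tree is needed only for part (i) of Lemma~\ref{lem:monotone}. Indeed, suppose that some $\{\pm1\}$-valued random variables satisfy (i) for all $u,v,J$. Given an outcome of $\bX_J$, both $\E[\bX_u\mid\bX_w]$ and $\E[\bX_v\mid\bX_w]$ are then nondecreasing in $\bX_w$. Their covariance is thus nonnegative, the law of total covariance gives (ii), and the argument of Section~\ref{sec:final} applies. Every $\mathrm{MTP}_2$ law satisfies (i): fixing coordinates preserves the $\mathrm{MTP}_2$ condition, and by the FKG inequality~\cite{FKG} this condition makes increasing functions nonnegatively correlated. So our argument also recovers Smirnov's unweighted inequality \cite[(1.1)]{Smi}. We do not reprove his weighted inequality.

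\end{document}
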